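# On the Maximum Number of Prime Implicants of a Boolean Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prime implicants of a Boolean classifier are its minimal answers to 'Why?' questions. Their maximum number, over all functions of $n$ variables, has been known since the 1970s to lie between $\Omega(3^n/n)$ and $O(3^n/\sqrt n)$. This paper proves that the upper bound has the correct exponent: the maximum is $3^n/n^{1/2+o(1)}$. More precisely, for all $2\le k\le n$ there is a function for which a fraction $e^{-O(\sqrt{\log k})}$ of *all* conjunctions of $k$ literals are prime implicants. It follows that no symmetric function is extremal once $n$ is large. The proof builds the function entirely from random sets of counterexamples.

## 1 Introduction

Prime implicants are among the basic objects of propositional reasoning. Listing them is the first step of the Quine–McCluskey method for logic minimization [13,15,21]. In explainable AI they serve as rigorous explanations of predictions, under the names PI-explanations, abductive explanations and sufficient reasons [3,9,17]. In both settings, the cost of a complete listing depends on how many prime implicants a function can have.

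Let $N(n)$ denote the maximum number of prime implicants of a Boolean function of $n$ variables. The bound $N(n)=\Omega(3^n/n)$ comes from a symmetric function given by Dunham and Fridshal in 1959 [5]. Chandra and Markowsky [2] proved $N(n)=O(3^n/\sqrt n)$ in 1978. Other work has determined small values of $N(n)$ [6,14] and refined the symmetric example, without changing its order of growth [7,11]. Prime implicants have also been counted for restricted representations, including DNFs with few terms [2,18] and 2-CNFs [20]. For general functions, we are aware of no improvement to the order of either bound.

A separate line of work relates two kinds of explanations. Ignatiev, Narodytska, Asher and Marques-Silva [8], building on Reiter's theory of diagnosis [16], showed that the abductive ('Why?') explanations of an instance are the minimal hitting sets of its contrastive ('Why Not?') explanations. They used this duality to enumerate the explanations of a given classifier. Contrastive explanations come from counterexamples, which also figure in our construction.

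This paper superimposes separately designed sets of counterexamples to prove
$$N(n)\;\ge\;\frac{3^n}{\sqrt n}\,e^{-O(\sqrt{\log n})}.$$
The gap between the bounds thus drops from $\sqrt n$ to a factor smaller than every positive power of $n$. Whether that last factor can be replaced by a constant is left open.

The main tool is a random set of counterexamples whose effect on a conjunction is concentrated around prescribed numbers of positive and negative literals. It is built in Section 3. Section 4 superimposes many such sets and counts the resulting prime implicants.

## 2 Preliminaries

**Cubes and Explanations.** Let $V$ be a finite set of Boolean features. A literal is *positive*, $(x_i=1)$, or *negative*, $(x_i=0)$. A *cube* is a set of literals on distinct features, read as a conjunction. It has *type* $(a,b)$ if it contains $a$ positive and $b$ negative literals, and its *length* is $a+b$. Over $n$ features, the number of cubes of length $k$ is
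$$c(n,k)=2^k\binom nk .$$
An *instance* is a point of $\{0,1\}^V$, identified with the set of literals it satisfies.

A function $f:\{0,1\}^V\to\{0,1\}$ will be specified by its set of *counterexamples* $Z=f^{-1}(0)$. We say that $Z$ *refutes* a cube $\sigma$ if some $z\in Z$ satisfies $\sigma$. A cube that is not refuted is an *implicant*, and a subset-minimal implicant is *prime*.

**Definition 1 (Explanations [8]).** Let $\tau$ be an instance with $f(\tau)=1$. An *abductive explanation* (AXp) of $\tau$ is a prime implicant contained in $\tau$. A *contrastive explanation* (CXp) of $\tau$ is a subset-minimal $\rho\subseteq\tau$ such that $\tau\setminus\rho$ is not an implicant.

Theorem 1 of [8] states that the AXps of $\tau$ are exactly the minimal hitting sets of its CXps, and conversely. Proposition 1 below, which also follows directly from the definition of a prime implicant, is a related statement that does not mention $\tau$.

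**Definition 2 (Private Counterexample).** Let $\lambda$ be a literal of a cube $\sigma$. A point $z\in Z$ is a *private counterexample* for $\lambda$ if $\lambda$ is the only literal of $\sigma$ that $z$ falsifies.

**Proposition 1.** *A cube $\sigma$ is a prime implicant iff $Z$ does not refute $\sigma$ and every literal of $\sigma$ has a private counterexample.*

*Proof.* Both conditions make $\sigma$ an implicant, so any instance $\tau\supseteq\sigma$ has $f(\tau)=1$. The CXps of $\tau$ are the minimal members of the family $\{\tau\setminus z: z\in Z\}$. By duality, $\sigma$ is prime iff it is a minimal hitting set of this family. A hitting set is minimal iff each of its elements is its entire intersection with some member of the family [1]. Finally, $\sigma\cap(\tau\setminus z)$ is the set of literals of $\sigma$ that $z$ falsifies. $\square$

We recall the known upper bound, with a short proof.

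**Proposition 2 (Chandra and Markowsky [2]).** $N(n)\le\max_k c(n,k)=\Theta(3^n/\sqrt n)$.

*Proof.* The AXps of one instance form an antichain, so they satisfy $\sum_\sigma 1/\binom n{|\sigma|}\le1$ by the LYM inequality [12]. A prime implicant $\sigma$ is an AXp of $2^{n-|\sigma|}$ instances. Summing over instances gives $\sum_\sigma 1/c(n,|\sigma|)\le1$, where $\sigma$ now ranges over all prime implicants. The estimate for $\max_kc(n,k)$ follows from Stirling's formula. $\square$

**Probability.** Write $B(a,\eta;j)=\binom aj\eta^j(1-\eta)^{a-j}$ for the mass function of $\mathrm{Bin}(a,\eta)$. We need four standard facts. The first three are verified in Appendix A, and the fourth is Poisson thinning [10].

- **(P1)** For $t>0$, we have $B(a,\eta;j)\,t^j=(1-\eta+\eta t)^a\,B\!\left(a,\frac{\eta t}{1-\eta+\eta t};j\right)$.
- **(P2)** A binomial variable of variance $s^2$ takes each value with probability at most $2/\sqrt{1+s^2}$.
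- **(P3)** An integer-valued variable of variance $s^2$ takes some value within $2s$ of its mean with probability at least $1/(6\sqrt{1+s^2})$.
- **(P4)** Draw a $\mathrm{Poisson}(\Lambda)$ number of independent samples from a distribution, and let $E_1,\dots,E_r$ be disjoint events. The numbers of samples in the $E_i$ are independent Poisson variables with means $\Lambda\Pr[E_i]$. Given these numbers, the samples are independent, and those in $E_i$ follow the distribution conditioned on $E_i$.

All constants in the paper, including those hidden by asymptotic notation, are absolute.

**Running Example.** The classical construction shows both the starting point and the obstacle.

*Example 1.* Fix positive integers $a_0,b_0$ with $a_0+b_0=k\le n$, and let
$$Z(a_0)=\{z: z\text{ has fewer than }a_0\text{ ones}\}\;\cup\;\{z: z\text{ has fewer than }b_0\text{ zeros}\}.$$
No cube of type $(a_0,b_0)$ is refuted. The first part of $Z(a_0)$ supplies private counterexamples for the positive literals of such a cube, and the second part does so for its negative literals. Hence all these cubes are prime. Taking $a_0=b_0=\lfloor n/3\rfloor$ gives $\Theta(3^n/n)$ prime implicants [2,5].

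*Example 2.* One type accounts for only an $O(1/\sqrt k)$ fraction of the cubes of length $k$, so we would like to serve many types at once. However, $Z(a_0)$ refutes *every* cube of length $k$ whose type is not $(a_0,b_0)$. The union of two such sets therefore leaves no implicant of length $k$.

## 3 Random Sets of Counterexamples

This section replaces the first part of $Z(a_0)$ by a random set. The new set still serves almost all positive literals of a cube of type $(a_0,b_0)$, but has little effect on distant types. The second part is then handled by symmetry.

### 3.1 Defining Profiles

**Definition 3 (Profile).** A function $h:\mathbb Z_{\ge0}^2\to[0,1]$ is a *profile* if, for every finite set $V$, there is a random set $Z\subseteq\{0,1\}^V$ that refutes each cube of type $(a,b)$ over $V$ with probability exactly $h(a,b)$.

The random set is allowed to be empty. Note that $h$ does not depend on $|V|$.

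**Proposition 3.** *The following functions of $(a,b)$ are profiles.*

1. *$p^aq^b$, for $p,q\in(0,1]$ with $p+q\ge1$.*
2. *$1-\exp(-\Lambda h(a,b))$, for any profile $h$ and any $\Lambda>0$.*
3. *$\mathbb E\,[h_1(A_+,A_-)\,h_2(a-A_+,b-A_-)]$, for any profiles $h_1,h_2$, where $A_+\sim\mathrm{Bin}(a,\frac12)$ and $A_-\sim\mathrm{Bin}(b,\frac12)$ are independent.*

*Proof.* (1) Independently for each feature, force it to 0 with probability $1-p$, force it to 1 with probability $1-q$, and otherwise leave it free. Let $Z$ be the resulting subcube. A positive literal is compatible with $Z$ with probability $p$, and a negative one with probability $q$.

(2) Take the union of a $\mathrm{Poisson}(\Lambda)$ number of independent sets with profile $h$, and apply (P4).

(3) Split $V$ into $V_1$ and $V_2$ by fair coin flips. Draw independent sets $Z_i\subseteq\{0,1\}^{V_i}$ with profiles $h_i$. The product $Z_1\times Z_2$ refutes a cube iff each $Z_i$ refutes the part of the cube on $V_i$. $\square$

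Unions of random subcubes are familiar from Talagrand's random DNFs [19]. The nested use of rule 2 below is inspired by Derrida's generalized random energy model [4]. No result from either work is needed.

### 3.2 A Profile with a Peak

Profiles are non-increasing in both arguments. Nevertheless, after division by a fixed exponential, a profile can have a peak of constant width at a prescribed and arbitrarily distant point.

**Proposition 4.** *There are constants $0<\zeta<\xi<1$, $\delta>0$ and $C_1$ with the following property. For all integers $m,m'$ with $0\le m'\le2m$, there is a profile $g$ such that $g(m,m')\ge\frac12$ and*
$$g(m+u,m'+v)\;\le\;C_1\,\xi^u\zeta^v\,e^{-2\delta(|u|+|v|)}\tag{1}$$
*for all integers $u\ge-m$ and $v\ge-m'$.*

*Proof.* Let $\theta=4/5$ and $\varphi(j)=1-\exp(-\theta^{2j})$ for $j\in\mathbb Z$. Then $\varphi(0)>\frac12$ and $\varphi(j)\le\min(1,\theta^{2j})$. In particular,
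$$\theta^{-j}\varphi(j)\le\theta^{|j|},\qquad\varphi(j)\le\theta^{\mu j}\quad\text{for }\mu\in\{0,\tfrac12\}.\tag{2}$$
Since $\theta^2+\theta^4>1$, rules 1 and 2 of Proposition 3 show that $\varphi(a+2b-t)$ is a profile for every integer $t$. By rule 3, so is
$$h(a,b)=\mathbb E\,[\varphi(X-t_1)\,\varphi(a+2b-X-t_2)],\qquad X=A_++2A_-,$$
for any integers $t_1,t_2$.

*Choosing $t_1$ and $t_2$.* Put $\alpha=\frac{1+\theta}2=0.9$ and $\beta=\frac{1+\theta^2}2=0.82$. Apply (P1) to $A_+$ with $t=\theta$ and to $A_-$ with $t=\theta^2$. This gives
$$\Pr[X=r]=\alpha^a\beta^b\,\theta^{-r}\,\Pr[X'_{a,b}=r],$$
where $X'_{a,b}=A'_++2A'_-$ for independent $A'_+\sim\mathrm{Bin}(a,\frac49)$ and $A'_-\sim\mathrm{Bin}(b,\frac{16}{41})$. The variance of $X'_{m,m'}$ is at most $m/4+m'\le9m/4$. By (P3), we can choose $t_1$ with
$$\Pr[X'_{m,m'}=t_1]\ge\frac1{9\sqrt{m+1}}.$$
Set $t_2=m+2m'-t_1$ and $K=\alpha^m\beta^{m'}\theta^{-t_1}$. For $(a,b)=(m+u,m'+v)$ we obtain
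$$h(a,b)=K\alpha^u\beta^v\sum_{j\in\mathbb Z}\Pr[X'_{a,b}=t_1+j]\;\theta^{-j}\varphi(j)\;\varphi(u+2v-j).\tag{3}$$

*Estimating $h$.* The term $j=0$ of (3) gives
$$h(m,m')\ge\frac K{36\sqrt{m+1}}.$$
Conditioning on $A'_-$ and applying (P2) to $A'_+$ shows that every probability in (3) is at most $5/\sqrt{a+1}$. Hence, by (2), for $\mu\in\{0,\frac12\}$,
$$h(a,b)\le\frac{5K}{\sqrt{a+1}}\;\alpha^u\beta^v\,\theta^{\mu(u+2v)}\sum_{j\in\mathbb Z}\theta^{|j|/2}.$$
Define the linear forms
$$\ell_1(u,v)=u\ln\tfrac1\alpha+v\ln\tfrac1\beta,\qquad\ell_2(u,v)=\ell_1(u,v)+\tfrac12(u+2v)\ln\tfrac1\theta .$$
Since $m+1\le(a+1)(1+|u|)$, the last two estimates yield
$$\frac{h(a,b)}{h(m,m')}\le O\big(\sqrt{1+|u|}\big)\,e^{-\max(\ell_1,\ell_2)}.$$

*Defining $g$.* Let $g=1-\exp(-h/h(m,m'))$. This is a profile by rule 2, and $g(m,m')=1-1/e>\frac12$. As $g\le\min(1,\,h/h(m,m'))$,
$$g(m+u,m'+v)\le O\big(\sqrt{1+|u|}\big)\,e^{-\max(0,\ell_1,\ell_2)}.\tag{4}$$

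Let $\ell=(\ell_1+\ell_2)/3$ be the average of the three forms $0,\ell_1,\ell_2$. On $\mathbb R^2$, the function $\max(0,\ell_1,\ell_2)-\ell$ is continuous, non-negative and positively homogeneous. It vanishes only where $\ell_1=\ell_2=0$. The forms $\ell_1$ and $\ell_2$ are linearly independent, because $\beta\ne\alpha^2$, so this happens only at the origin. By compactness there is a constant $\delta>0$ with
$$\max(0,\ell_1,\ell_2)\ge\ell+3\delta(|u|+|v|).$$

Define $\xi$ and $\zeta$ by $e^{-\ell(u,v)}=\xi^u\zeta^v$. In both $\ell_1$ and $\ell_2$, the coefficient of $u$ is positive and the coefficient of $v$ is strictly larger. Hence $0<\zeta<\xi<1$. Finally, $\sqrt{1+|u|}=O(e^{\delta|u|})$, so (4) implies (1). $\square$

### 3.3 Relating Peaks & Private Counterexamples

Let $k$ be larger than a suitable constant, let $|V|=n\ge k$, and put
$$\eta=e^{-\sqrt{\ln k}},\qquad I=\{a\in\mathbb Z:\ |a-k/2|\le\sqrt k\}.$$
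Thus $\eta\to0$ and $\eta k\to\infty$ as $k\to\infty$. Also, $a\in I$ iff $k-a\in I$.

We use the peak on a random fraction $\eta$ of the features, and the threshold of Example 1 on the rest. With $\xi$ and $\zeta$ from Proposition 4, define
$$P=1-\eta+\eta\xi,\qquad Q=1-\eta+\eta\zeta,\qquad\eta_+=\eta\xi/P,\qquad\eta_-=\eta\zeta/Q .$$
Then $\zeta\eta\le\eta_-\le\eta_+\le\eta$. So for every $a\in I$, both $\mathrm{Bin}(a,\eta_+)$ and $\mathrm{Bin}(k-a,\eta_-)$ have mean and variance $\Theta(\eta k)$.

Fix $a_0\in I$ and let $b_0=k-a_0$. By (P3), there are integers $m=(1+o(1))\eta_+k/2$ and $m'=(1+o(1))\eta_-k/2$ such that
$$B(a_0,\eta_+;m)\;B(b_0,\eta_-;m')=\Omega\!\left(\frac1{\eta k}\right).\tag{5}$$
These estimates are uniform in $a_0$. For large $k$ they give $0\le m'\le2m$ and $m\le2\eta a_0<a_0$. Let $g$ be the profile that Proposition 4 provides for $(m,m')$.

**Definition 4 (Block).** An *$a_0$-block* is drawn as follows. Put each feature in a set $R$ independently with probability $\eta$. Given $R$, draw $Y\subseteq\{0,1\}^R$ with profile $g$. The counterexamples of the block $(R,Y)$ are
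$$\{z\in\{0,1\}^V:\ z|_R\in Y,\text{ and }z\text{ has fewer than }a_0-m\text{ ones outside }R\}.$$
The block is *tight* for a cube $\sigma$ of type $(a_0,b_0)$ if the part $\sigma|_R$ of $\sigma$ on $R$ has type $(m,m')$ and is refuted by $Y$.

The probability of being tight is the same for all cubes of type $(a_0,b_0)$, namely
$$w(a_0)=B(a_0,\eta;m)\,B(b_0,\eta;m')\,g(m,m')>0.$$
This number may be very small. What matters is how it compares with the probability of a refutation.

**Proposition 5.** *Let $\sigma$ have type $(a_0,b_0)$. An $a_0$-block that is tight for $\sigma$ does not refute $\sigma$. Conditioned on being tight, it contains a private counterexample for any given positive literal of $\sigma$ with probability at least $1-2\eta$.*

*Proof.* If the block is tight, then $\sigma$ has exactly $a_0-m$ positive literals outside $R$. No counterexample of the block satisfies all of them.

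Let $\lambda$ be one of these literals. Choose $z|_R\in Y$ satisfying $\sigma|_R$. Outside $R$, set to 1 the features of the other $a_0-m-1$ positive literals, and set all remaining features to 0. Then $z$ is a counterexample of the block, and $\lambda$ is the only literal of $\sigma$ that it falsifies.

It remains to bound the probability that a given positive literal falls in $R$. For every $R$ such that $\sigma|_R$ has type $(m,m')$, the conditional probability of being tight is the same number $g(m,m')$. Given tightness, the positive literals on $R$ therefore form a uniformly random $m$-subset of the $a_0$ positive literals. A given one belongs to this subset with probability $m/a_0\le2\eta$. $\square$

**Proposition 6.** *There are constants $\gamma>0$ and $C_2$ such that, for all $a_0,a\in I$, an $a_0$-block refutes a given cube of type $(a,k-a)$ with probability at most*
$$C_2\,w(a_0)\,e^{-\gamma\eta|a-a_0|}.$$

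*Proof.* Put $L=P^{a_0}Q^{b_0}\xi^{-m}\zeta^{-m'}/(\eta k)$. By (P1), (5) and $g(m,m')\ge\frac12$,
$$w(a_0)=P^{a_0}Q^{b_0}\xi^{-m}\zeta^{-m'}\,B(a_0,\eta_+;m)\,B(b_0,\eta_-;m')\,g(m,m')=\Omega(L).$$

Write the type of the cube as $(a,b)=(a_0+i,\,b_0-i)$. Suppose that its part on $R$ has type $(m+u,m'+v)$. It then has $a-m-u$ positive literals outside $R$, and this is fewer than $a_0-m$ iff $u>i$. The probability of a refutation is therefore
$$H=\sum_{u>i}\sum_vB(a,\eta;m+u)\,B(b,\eta;m'+v)\,g(m+u,m'+v),$$
where only terms with $0\le m+u\le a$ and $0\le m'+v\le b$ occur. By (P1) and (P2),
$$\begin{aligned}
B(a,\eta;m+u)\,\xi^u\cdot B(b,\eta;m'+v)\,\zeta^v
&=P^aQ^b\xi^{-m}\zeta^{-m'}\,B(a,\eta_+;m+u)\,B(b,\eta_-;m'+v)\\
&\le O(L)\,(P/Q)^i .
\end{aligned}$$
Together with (1), this gives
$$H\le O(L)\,(P/Q)^i\sum_{u>i}\sum_{v\in\mathbb Z}e^{-2\delta(|u|+|v|)}\le O(w(a_0))\,(P/Q)^i\,e^{-2\delta\max(i,0)}.\tag{6}$$

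Let $\gamma=\xi-\zeta\in(0,1)$, so that $P-Q=\gamma\eta$. For large $k$,
$$\gamma\eta\le\frac{P-Q}P\le\ln\frac PQ\le\frac{P-Q}Q\le2\eta\le\delta .$$
If $i\le0$, then (6) is at most $O(w(a_0))\,e^{-\gamma\eta|i|}$. If $i>0$, it is at most $O(w(a_0))\,e^{-\delta i}$, and $\delta\ge\gamma\eta$. $\square$

The two cases use different properties of $g$. Cubes with too many negative literals are rarely refuted because $\zeta<\xi$. Cubes with too many positive literals are rarely refuted because the surplus would have to lie in $R$, away from the peak. Blocks thus overcome the obstacle of Example 2.

## 4 Counting Prime Implicants

We now superimpose blocks whose parameters are about $1/\eta$ apart.

**Theorem 1.** *There is a constant $C$ such that, for all integers $2\le k\le n$, some Boolean function of $n$ variables has at least*
$$e^{-C\sqrt{\ln k}}\;2^k\binom nk$$
*prime implicants of length $k$.*

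*Proof.* The function that accepts the instances with at least $k$ ones has $\binom nk$ prime implicants of length $k$. This covers any bounded range of $k\ge2$, if $C$ is large enough. So assume that $k$ is large, and keep the notation of Section 3.3. Put
$$M=\lceil1/\eta\rceil,\qquad T=\lceil2\sqrt{\ln k}\,\rceil .$$
Then
$$k(2\eta)^T\le k^{-1}\,4^{\sqrt{\ln k}}\le\tfrac12.\tag{7}$$

*The target cubes.* The number of positive literals in a uniformly random cube of length $k$ is $\mathrm{Bin}(k,\frac12)$. By Chebyshev's inequality, it lies in $I$ with probability at least $3/4$. Partition $I$ by residue modulo $M$. For one of the parts, say $J$, the cubes of type $(a,k-a)$ with $a\in J$ number at least $\frac3{4M}\,c(n,k)$. Call them the *target cubes*.

*The function.* A *mirrored* block is obtained from a block by complementing every bit of every counterexample. It acts on a cube as the original block acts on the cube with all signs reversed, and tightness is defined accordingly. Independently for each $a_0\in J$, draw

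- a $\mathrm{Poisson}(T/w(a_0))$ number of independent $a_0$-blocks, and
- independently of these, a $\mathrm{Poisson}(T/w(k-a_0))$ number of independent mirrored $(k-a_0)$-blocks.

Let $Z$ be the union of the counterexamples of all these blocks, and let $f$ be the function with $f^{-1}(0)=Z$.

*One target cube.* Fix a cube $\sigma$ of type $(a,k-a)$ with $a\in J$. Consider three classes of blocks:

1. all blocks, ordinary or mirrored, that refute $\sigma$;
2. the ordinary $a$-blocks that are tight for $\sigma$;
3. the mirrored $(k-a)$-blocks that are tight for $\sigma$.

The classes are disjoint by Proposition 5. By (P4), their sizes are independent Poisson variables. The second and third have mean $T$. Since $|(k-a)-(k-a_0)|=|a-a_0|$, Proposition 6 gives the same decay for ordinary and mirrored blocks. Using $\eta M\ge1$, the first class therefore has mean at most
$$2C_2T\sum_{a_0\in J}e^{-\gamma\eta|a-a_0|}\le2C_2T\sum_{j\in\mathbb Z}e^{-\gamma|j|}=C_3T,$$
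where $C_3$ is a constant.

Let $E$ be the event that the first class is empty and the other two have exactly $T$ members each. Then
$$\Pr[E]\ge e^{-C_3T}\left(e^{-T}\,\frac{T^T}{T!}\right)^2\ge e^{-(C_3+2)T}.$$

Condition on $E$. The set $Z$ does not refute $\sigma$. By (P4), the second class consists of $T$ independent $a$-blocks, each conditioned on being tight. By Proposition 5, a given positive literal of $\sigma$ has no private counterexample in any of them with probability at most $(2\eta)^T$. The third class gives the same bound for each negative literal. By (7) and the union bound, all $k$ literals have private counterexamples with probability at least $\frac12$. In that case $\sigma$ is prime, by Proposition 1. Hence
$$\Pr[\sigma\text{ is a prime implicant of }f]\ge\tfrac12\,e^{-(C_3+2)T}.$$

*All target cubes.* The expected number of prime implicants of length $k$ is at least
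$$\frac3{8M}\,e^{-(C_3+2)T}\,c(n,k)=e^{-O(\sqrt{\ln k})}\,c(n,k).$$
Some outcome $f$ has at least this many. $\square$

**Theorem 2.** *For all $n\ge2$,*
$$e^{-C\sqrt{\ln n}}\,\max_kc(n,k)\;\le\;N(n)\;\le\;\max_kc(n,k).$$
*In particular, $N(n)=3^n/n^{1/2+o(1)}$.*

*Proof.* The maximum is attained at $k=\lfloor(2n+2)/3\rfloor$, which lies between 2 and $n$. Apply Theorem 1 with this $k$, and Proposition 2. $\square$

**Corollary 1.** *$N(n)$ exceeds the number of prime implicants of every symmetric function of $n$ variables by a factor of at least $n^{1/2-o(1)}$. Hence no symmetric function is extremal when $n$ is sufficiently large.*

*Proof.* A cube of type $(a,b)$ is a prime implicant of a symmetric function iff $\{a,\dots,n-b\}$ is a maximal interval of accepted Hamming weights. These intervals are disjoint. For large $n$, any such interval with $a,b\le0.4n$ contains $\lfloor n/2\rfloor$, so there is at most one of them. It contributes a single trinomial coefficient, which is $O(3^n/n)$. The cubes with $a>0.4n$ or $b>0.4n$ number at most $3^ne^{-\Omega(n)}$, by the Chernoff bound for $\mathrm{Bin}(n,\frac13)$. A symmetric function thus has $O(3^n/n)$ prime implicants, and the claim follows from Theorem 2. $\square$

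By Sperner's theorem, one instance has at most $\binom n{\lfloor n/2\rfloor}$ AXps. A classifier can come close to this bound even on average over the whole feature space.

**Corollary 2.** *For every $n\ge4$, there is a Boolean classifier on $n$ features whose instances with prediction 1 have, in total, at least $2^n\,e^{-C\sqrt{\ln n}}\binom n{\lfloor n/2\rfloor}$ AXps, where each instance is counted separately.*

*Proof.* Apply Theorem 1 with $k=\lfloor n/2\rfloor$. Each prime implicant of length $k$ is an AXp of $2^{n-k}$ instances. $\square$

**Discussion.** The factor $e^{-O(\sqrt{\log k})}$ balances two losses. A block reserves a fraction $\eta$ of the features for telling types apart, and so only one type in about $1/\eta$ is targeted. The reserved features are not guaranteed private counterexamples, and so about $\log k/\log(1/\eta)$ tight blocks are used, each at a constant-factor cost in probability. The product $\eta\cdot e^{-O(\log k/\log(1/\eta))}$ is best when $\log(1/\eta)$ has order $\sqrt{\log k}$. The constants have not been optimized, and the results give no new information about small $n$.

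## 5 Conclusions

This paper determines the maximum number of prime implicants of an $n$-variable Boolean function to be $3^n/n^{1/2+o(1)}$. The Chandra–Markowsky upper bound is therefore tight up to a subpolynomial factor, and symmetric functions fall short of the maximum by a factor of nearly $\sqrt n$. The proof supplies the private counterexamples that minimality requires from many independent random blocks. It remains open whether $N(n)=\Theta(3^n/\sqrt n)$, and whether an explicit family of functions attains the exponent $1/2$.

## Appendix A: Binomial Estimates

**(P1).** This is the usual exponential change of measure. Both sides equal $\binom aj(\eta t)^j(1-\eta)^{a-j}$.

**(P2).** Let $s^2=a\eta(1-\eta)$. The claim is trivial if $s=0$, so assume $s>0$. For $|t|\le\pi$ we have $|\sin(t/2)|\ge|t|/\pi$, and hence
$$|1-\eta+\eta e^{\mathrm it}|^a=\big(1-4\eta(1-\eta)\sin^2(t/2)\big)^{a/2}\le e^{-2s^2t^2/\pi^2}.$$
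By Fourier inversion,
$$B(a,\eta;j)\le\frac1{2\pi}\int_{\mathbb R}e^{-2s^2t^2/\pi^2}\,dt=\frac{\sqrt{\pi/8}}s .$$
Thus $B(a,\eta;j)\le\min(1,1/s)\le2/\sqrt{1+s^2}$.

**(P3).** By Chebyshev's inequality, the variable lies within $2s$ of its mean with probability at least $3/4$. That range contains at most $4s+1\le\sqrt{17}\sqrt{1+s^2}$ integers. One of them has probability at least $3/(4\sqrt{17}\sqrt{1+s^2})$, and $3/(4\sqrt{17})>1/6$.
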